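\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Few Shallow Nets Suffice:\\ Exact Max-Rectifier Transformations of Deep Rectifier Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every deep rectifier net is the pointwise maximum of finitely many nets with one hidden layer, but the known transformations use a number of them that is exponential in the depth. We show that this growth is almost never needed. In fixed input dimension, take a net of depth $m$ with $T$ units, weights of fixed precision and arbitrary skip connections. For most biases it is exactly equal, on the whole input cube, to the maximum of $O(m^2\log^2T)$ shallow nets. With two inputs, a polynomial bound holds for every choice of biases of that precision. With three inputs, some plain nets of width six require $2^{\Omega(m)}$ shallow nets. We also find the sharp exponent for convex functions: a maximum of $P$ affine functions on $\R^d$ requires $P^{1-1/\lceil d/2\rceil}$ shallow nets in the worst case, up to a factor polynomial in the bit length of the coefficients. The upper bounds rest on a Kakeya-type covering of the cube by slabs.
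\end{abstract}

\section{Introduction}

Rectifier networks owe much of their expressive power to depth. One way to measure this power is to rewrite a deep net as a shallow one and count the cost. A single hidden layer does not allow an exact rewriting, since it cannot compute $\max(0,x_1,x_2)$ \cite{MB}. An, Boussaid, Bennamoun and Hu \cite{An} proposed to add one maximum gate at the output. Their \emph{max-rectifier nets} compute $\max(g_1,\dots,g_K)$, where each $g_j$ has one hidden layer. We call the $g_j$ \emph{branches}. Their transformations have $2^{m(m-1)l/2}$ branches for plain nets of depth $m$ and width $l$, and doubly exponentially many for nets with skip connections. They read this growth as the advantage of depth and of skip connections.

That reading raises two questions. How many branches are really needed, and which property of the function forces them? One branch per linear region is enough. One might expect that little can be saved, because each crease of a shallow net extends across the whole domain. We show that the number of regions matters very little. Up to a logarithmic overhead, it suffices to count the affine pieces that meet \emph{in one place}.

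Our contributions are: {\bf i)} an exact transformation of deep nets with typical biases, in which the number of branches is nearly quadratic in the depth and polylogarithmic in the width; {\bf ii)} a polynomial bound without exceptional biases for two inputs, and an exponential lower bound showing that exceptions exist for three; and {\bf iii)} the sharp exponent for convex piecewise affine functions in every dimension. The method also shows that a linear finite element function on a uniform grid with $n^d$ nodes is a maximum of $O(\log^2n)$ shallow nets. Its exact representation therefore needs only that many units outside the first layer.

These results concern the number of branches. The hidden layer that we build is very wide. Some exponential dependence of its width on the depth is unavoidable, as explained in Section 2.

{\bf Notations.} We write $\sigma(z)=\max(0,z)$, $[n]=\{1,\dots,n\}$ and $\Omega=[-1,1]^d$. The closed Euclidean ball is $B(x,r)$, and logarithms are natural. The symbol $C$ denotes an absolute constant, and $C_d,c_d$ denote positive constants depending only on $d$. All may change between occurrences. A \emph{shallow net} with $L$ units is a function
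\[
g(x)=c+a_0^Tx+\sum_{i=1}^La_i\sigma(w_i^Tx+b_i),
\]
and \emph{its hyperplanes} are the sets $w_i^Tx+b_i=0$. It is \emph{homogeneous} if $c$ and all $b_i$ vanish. The least number of shallow nets whose maximum equals $f$ on $X$ is $\kappa(f,X)$. Branches can always share one hidden layer, by pooling their units. Adding a shallow net to $f$ does not change $\kappa$. A \emph{slab} is the closed region between two distinct parallel hyperplanes.

{\bf Organization.} Section 2 reviews earlier work. Section 3 proves the basic branch reduction. Section 4 applies it to deep nets, and Section 5 to convex functions and to nets with two inputs. Section 6 proves the lower bounds and compares the cases. Section 7 concludes.

\section{Related Work}

The number of linear regions can grow exponentially with depth \cite{Mont}. Exponential separations between depths were proved by Telgarsky \cite{Tel}, Eldan and Shamir \cite{ES} and Safran \cite{Saf}. In the other direction, Arora et al.\ \cite{Arora} represented all continuous piecewise affine functions in depth logarithmic in $d$. Brunck et al.\ \cite{Brunck} and Zimmermann \cite{Zim} recently reduced this to two hidden layers. These theorems bound the depth, and do not aim to keep the later layers small. Villani and Schoots \cite{VS} flatten a deep net using separate later-layer units for each linear region. Exact representations of finite element functions \cite{He,HJX} likewise use a number of later-layer units at least proportional to the size of the mesh. We know of no earlier general bound on the number of branches that is subexponential in the depth.

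The model and the question come from An et al.\ \cite{An}, but we do not use their theorems, which need a correction. Their argument relies on the identity
\[
\sigma(w^T\sigma(z)+b)+\sigma(-w^T\sigma(-z)+b)=\sigma(b)+\sigma(w^Tz+b).
\]
It holds for scalar $z$, but fails for $w=(1,1)$, $z=(1,-1)$, $b=0$. Their conclusion that a plain net can be flattened without adding hidden units also fails. The $m$-fold iterate of $t\mapsto2|t|-1$ uses $2m$ units and has $2^{m-1}-1$ concave kinks. A max-rectifier net needs a hidden unit at each of them, since it is convex between consecutive breakpoints of its units. Their qualitative statement is true, and Theorem \ref{deep} i) gives a short proof.

Our slab construction descends from the Perron tree \cite{Perron}, its quantitative form \cite{Keich}, and the covering theorems of Davies \cite{Davies} and Falconer \cite{Falc}. Those results control the measure of a union of lines or planes. We need a finite covering in which many points are covered exactly once, at a location known from the slab. We also borrow covering by random translates \cite{Rogers}, convexification along the creases \cite{KS}, and the layerwise count of activation patterns \cite{Raghu}. The lower bounds inspect gradients along a flag of subspaces, in the spirit of \cite{Kout}, and finish with counting arguments from \cite{KST,Smol}.

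\section{Transformations of Max-Rectifier Nets}

Let $F=\max_{i\in[P]}\ell_i$, with each $\ell_i$ affine. We say that $F$ has \emph{multiplicity at most $\Delta$} on a set if some $\Delta$ of the $\ell_i$ already have maximum $F$ on that set. The following theorem replaces the $P$ affine branches by a number of shallow branches that depends only on this local quantity and on its scale.

\begin{thm}\label{main}
Let $d\ge1$, $0<\delta\le1/2$ and $X\subset\Omega$. Suppose that $F$ has multiplicity at most $\Delta$ on $B(x,\delta)\cap\Omega$ for every $x\in X$. Put $L=\exp(Cd^3\log^2(d/\delta))$.
\begin{enumerate}
\item[i)] There are at most $Cd^4\Delta\log^2(d/\delta)$ shallow nets, each with at most $L$ units, which are at most $F$ on $\Omega$ and whose maximum equals $F$ on $X$.
\item[ii)] Their hyperplanes can be taken arbitrarily close to members of a set of at most $L$ hyperplanes that depends only on $d$ and $\delta$.
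\end{enumerate}
\end{thm}

Closeness of hyperplanes refers to their normalized coefficient vectors. We prove the theorem in Section 3.3, after three lemmas.

\subsection{Two Basic Tools}

The first tool turns labelled slabs into a shallow net. Overlaps between slabs can only push the net down, so they do no harm under a maximum.

\begin{lem}\label{slabnet}
Let $S_1,\dots,S_N$ be slabs, let $\ell_1,\dots,\ell_N$ be affine functions, and let $\rho>0$. There is a shallow net $g$ with $4N$ units such that $g(x)\le\ell_i(x)$ for $x\in S_i\cap\Omega$, with equality if all the other slabs are at distance at least $\rho$ from $x$. Its hyperplanes can be taken arbitrarily close to the boundaries of the slabs.
\end{lem}

\pf Choose $\Lambda$ so that every $\mu_i=\Lambda-\ell_i$ is positive on $\Omega$. Write $S_i=\{a\le u^Tx\le b\}$ with $|u|=1$. For $R>0$ put $p=R(u^Tx-a)$, $q=R(u^Tx-b)$ and
\[
\psi_i=\sigma(p+\mu_i)-\sigma(p)-\sigma(q)+\sigma(q-\mu_i).
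\]
Checking the cases $p<0$, $q\le0\le p$ and $q>0$ gives $\psi_i=\sigma(\mu_i-R\,\dist(x,S_i))$ on $\Omega$. Hence $g=\Lambda-\sum_i\psi_i$ works for all large $R$. \done

The second tool is the geometric core of the paper. Slabs are unbounded, yet we can arrange that most of what they cover is wasted on a common set, so that each is useful only near one point. Let
\[
E_0=\{t\in\R^{d-1}:t_j\ge0,\ \textstyle\sum_jt_j\le1\},\qquad \Pi=E_0\times[0,1].
\]

\begin{lem}\label{kakeya}
Let $d\ge2$ and $n\ge1$ be integers. There is a family of at most $\exp(Cd^3n^2)$ slabs covering $\Pi$, each with a marked point, and a set $G$ occupying at least $1/5$ of the volume of $\Pi$, with the following property. Every point of $G$ lies in exactly one slab, and is within $5e^{-n}$ of the mark of that slab.
\end{lem}

\pf Write points as $(t,y)$, call $y$ the vertical coordinate, and normalize volume so that $|E_0|=|\Pi|=1$. Set
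\[
\gamma=\frac1{1000d^2n},\qquad M=\frac n\gamma,\qquad q=\frac\gamma{1-d\gamma}\le2\gamma .
\]
Thus $Md^2\gamma^2=10^{-3}$.

\emph{Step 1: blades.} A \emph{blade} is a tuple $\beta=(E,i,\phi,h)$. Its base $E\subset E_0$ is a translate of $rE_0$ for some ratio $r>0$, with barycentric coordinates $\lambda_1,\dots,\lambda_d$. Further, $i\in[d]$, $\phi$ is an affine function of $t$, and $h>0$. The \emph{pencil} of $\beta$ consists of the graphs
\[
y=\phi(t)+\theta h\lambda_i(t),\qquad0\le\theta\le1 .
\]
Its \emph{body} is the union of these graphs over $E$, and has volume $|\beta|=h|E|/d$. Its \emph{slope} is $s_\beta=h/r$. Generation $0$ consists of the $d$ blades $(E_0,i,\sum_{j<i}\lambda_j,1)$, whose bodies tile $\Pi$.

To define the children of $\beta$, put
\[
E_j=\{t\in E:\lambda_j(t)\ge\gamma\},\qquad v_j=\tfrac h2(q+\mathbf 1_{j=i})(\lambda_j-\gamma),\qquad j\in[d].
\]
The simplex $E_j$ has ratio $(1-\gamma)r$, and its $j$-th barycentric coordinate is $(\lambda_j-\gamma)/(1-\gamma)$. Since $\sum_j\lambda_j=1$, we have $\sum_jv_j=\frac h2\lambda_i$. So the $2d$ increments $v_1,\dots,v_d,v_1,\dots,v_d$ lead from $\phi$ to $\phi+h\lambda_i$. An increment $v_j$ starting at the partial sum $\phi'$ defines the child
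\[
\bigl(E_j,\ j,\ \phi',\ \tfrac h2(q+\mathbf 1_{j=i})(1-\gamma)\bigr),
\]
whose pencil runs from $\phi'$ to $\phi'+v_j$. Its slope is at most $\frac23s_\beta$. We stop at generation $M$, whose blades we call \emph{leaves}. Their ratio is $(1-\gamma)^M\le e^{-n}$.

The bodies of the children cover the body of $\beta$. Indeed, let $(t,y)$ lie in the latter, with $y>\phi(t)$. The first increment that takes the partial sum at $t$ to $y$ or above has $v_j(t)>0$. Then $t\in E_j$, and $(t,y)$ lies in that child's body. The remaining points follow by taking closures. The total volume of the children is
\[
(1+dq)(1-\gamma)^d|\beta|=\frac{(1-\gamma)^d}{1-d\gamma}|\beta|\le(1+d^2\gamma^2)|\beta|.
\]
Consequently, the bodies of each generation cover $\Pi$, and their volumes sum to at most $e^{0.001}<1.002$.

\emph{Step 2: descendants stay close.} Let $E'$, of ratio $r'$, be the base of $\beta$ or of an ancestor of $\beta$, with barycentric coordinates $\lambda'_j$. Then $\lambda_j=(r'/r)(\lambda_j'-c_j)$, where $c_j\ge0$ and $\sum_jc_j\le1$. Hence $\sum_j|\lambda_j-\gamma|\le3r'/r$ on $E'$. Any graph in the pencil of a child of $\beta$ has the form
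\[
\phi+\epsilon\tfrac h2\lambda_i+\sum_j\theta_jv_j=\phi+\tfrac{\epsilon+\theta_i}2h\lambda_i+\sum_{j\ne i}(\theta_j-\theta_i)v_j,
\]
with $\epsilon\in\{0,1\}$ and $\theta_j\in[0,1]$. Over $E'$ it is therefore within vertical distance $\frac{hq}2\cdot\frac{3r'}r\le3\gamma r's_\beta$ of a graph in the pencil of $\beta$. Slopes shrink by a factor $2/3$ in each generation. Summing the geometric series gives:
\begin{equation}\label{close}
\text{over $E'$, the pencils of all descendants of $\beta$ lie within $9\gamma r's_\beta$ of the pencil of $\beta$.}
\end{equation}

\emph{Step 3: slabs.} For a leaf $\beta=(E,i,\phi,h)$ put $w=\gamma h/d$ and $\phi_k=\phi+k\gamma h\lambda_i$. For each integer $0\le k<1/\gamma$, take the \emph{main slab} $\phi_k\le y\le\phi_k+w$ and the \emph{filler slabs}
\[
\bigl|y-(1-\theta)(\phi_k+w)-\theta\phi_{k+1}\bigr|\le w/10,\qquad\theta=0,\tfrac1{5d},\tfrac2{5d},\dots,1 .
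\]
We have $\phi_{k+1}-\phi_k-w=w(d\lambda_i-1)$, which has absolute value at most $dw$ on $E$. Hence these slabs cover the body of $\beta$. Each lies within vertical distance $1.1w\le\gamma h$ of a graph in the pencil of $\beta$, for all $t$. Altogether there are $d(2d)^M(5d+2)/\gamma\le\exp(Cd^3n^2)$ slabs, and they cover $\Pi$.

The \emph{core} of a main slab is defined by
\[
t\in E,\qquad\lambda_i(t)\ge1/d,\qquad\phi_k+w/10<y<\phi_k+9w/10 .
\]
For such $t$ we have $\phi_k+w\le\phi_{k+1}$ for all $k$. So the core lies in the body of $\beta$ and meets no other slab of $\beta$. The cores of $\beta$ have total volume $0.8(1-1/d)^{d-1}|\beta|\ge0.29|\beta|$.

By (\ref{close}) for generation $0$, each $\phi_k$ takes values in $[-9\gamma,1+9\gamma]$ on $E_0$. It thus varies by at most $2r$ on $E$. Also $w\le h\le r$, and $E$ has diameter at most $\sqrt2r$. So each core has diameter at most $5e^{-n}$. Mark each main slab at a point of its core, and mark the fillers arbitrarily.

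\emph{Step 4: interference between leaves.} The volumes of the cores sum to at least $0.29$. We remove three sets from them.

(a) Let $\nu(x)$ count the leaf bodies containing $x$. Then $\nu\ge\mathbf 1_\Pi$ and $\int(\nu-\mathbf 1_\Pi)\le0.002$. Remove the points outside $\Pi$ and the points with $\nu\ge2$. At these points $\nu\le2(\nu-\mathbf 1_\Pi)$, so the sum of the core volumes drops by at most $0.004$. What remains of the cores is pairwise disjoint.

(b) For each leaf $\beta$, remove the points over its base that lie in one of its slabs but not in its body. They have volume at most $2.2w|E|=2.2\gamma|\beta|$. The total is at most $0.001$.

(c) Let $\alpha$ be a blade of generation at least $1$, with base $E_\alpha$ and height $h_\alpha$. Let its parent have base $E'$ and ratio $r'$, so that $r's_\alpha=h_\alpha/(1-\gamma)$. Remove the set $Z_\alpha$ of points over $E'\setminus E_\alpha$ that lie within vertical distance $10\gamma r's_\alpha$ of the pencil of $\alpha$. Over $E'\setminus E_\alpha$ this pencil has thickness at most $\gamma r's_\alpha$, and $|E'\setminus E_\alpha|\le d\gamma|E'|$. Therefore
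\[
|Z_\alpha|\le21\gamma r's_\alpha\cdot d\gamma|E'|=\frac{21d^2\gamma^2}{(1-\gamma)^d}|\alpha|\le22d^2\gamma^2|\alpha| .
\]
The total over all $M$ generations is at most $0.023$.

The remaining set $G$ has volume at least $0.29-0.028>1/5$. Suppose that $(t,y)\in G$ lies in a core of $\beta$ and in a slab of another leaf $\beta'$. By (a) and (b), $t$ is outside the base of $\beta'$. Since $t\in E_0$, there is a first blade $\alpha$ on the path to $\beta'$ whose base misses $t$, and its generation is at least $1$. By (\ref{close}) and Step 3, $(t,y)\in Z_\alpha$. This contradicts (c). \done

\subsection{Branch Reduction}

A few translates of the set $G$ cover every point of a cube.

\begin{lem}\label{cover}
Let $d\ge1$ and $0<\delta\le1/2$. There are $\rho>0$ and at most $Cd^4\log^2(d/\delta)$ families of marked slabs with the following properties. Each family covers $\Omega$ and has at most $\exp(Cd^3\log^2(d/\delta))$ members. For every $x\in\Omega$, some family has a slab that contains $x$ and is marked within $\delta/2$ of $x$, while its other slabs are at distance at least $\rho$ from $x$.
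\end{lem}

\pf For $d=1$, use two partitions into intervals of length $\delta$, shifted by $\delta/2$ and marked at the midpoints. For $d\ge2$, apply Lemma \ref{kakeya} with $n=\lceil\log(480d^2/\delta)\rceil$, obtaining $N$ slabs. Put $\rho_0=e^{-n}/(80N\,d!)$.

The $2\rho_0$-neighbourhood of a hyperplane meets $[0,1]^d$ in Lebesgue measure at most $4\rho_0\sqrt d$, and $\Pi$ has Lebesgue measure $1/(d-1)!$. Remove from $G$ these neighbourhoods of the $2N$ slab boundaries. The remaining set $G'$ occupies at least $1/10$ of $\Pi$.

Let $a=1/(20d^2)$ and $D=[0,a]^d\subset da\,\Pi$. Choose $\tau$ uniformly in $(1-da)\Pi$. By convexity, $D+\tau\subset\Pi$. For fixed $x\in D$, the point $x+\tau$ is uniform in a subset of $\Pi$ of relative volume $(1-da)^d\ge19/20$. It therefore lies in $G'$ with probability at least $1/20$.

Take a $\rho_0$-dense subset of $D$ with at most $\rho_0^{-d}$ points, and $K=\lfloor20d\log(1/\rho_0)\rfloor+1\le Cd^4n^2$ independent shifts $\tau_j$. Since $\rho_0^{-d}e^{-K/20}<1$, there is an outcome in which each of these points is sent into $G'$ by some shift. Then every $x\in D$ has a shift for which $x+\tau_j$ lies in a slab, within $6e^{-n}$ of its mark, and at distance at least $\rho_0$ from the other slabs. Translate the slabs by $-\tau_j$ and rescale $D$ to $\Omega$. The scale factor is $40d^2$, and $240d^2e^{-n}\le\delta/2$. \done

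\subsection{Proof of Theorem \ref{main}}

Take the families of Lemma \ref{cover}. Give each slab $S$ a list $\ell_{S,1},\dots,\ell_{S,\Delta}$ of pieces of $F$, with repetitions allowed. If its mark $p$ is within $\delta/2$ of a point of $X$, choose a list whose maximum is $F$ on $B(p,\delta/2)\cap\Omega$. Otherwise choose any list.

For each family and each $j\in[\Delta]$, apply Lemma \ref{slabnet} with the labels $\ell_{S,j}$. The family covers $\Omega$ and every label is at most $F$, so the resulting net is at most $F$ on $\Omega$. Given $x\in X$, take the family and the slab $S$ that Lemma \ref{cover} provides. The $\Delta$ nets of this family take the values $\ell_{S,j}(x)$ at $x$, and their maximum is $F(x)$. This proves i). For ii), take the boundaries of all the slabs. \done

Convexity can be dropped.

\begin{cor}\label{arr}
Let $f$ be continuous on $\Omega$ and affine on each cell of a finite hyperplane arrangement. Suppose that every ball of radius $\delta\le1/2$ meets at most $k$ of the hyperplanes. Then $\kappa(f,\Omega)\le Cd^4(k+1)^d\log^2(d/\delta)$.
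\end{cor}

\pf Let $h_i=0$ be the hyperplanes. For large $\Lambda$, the function $F=f+\Lambda\sum_i\sigma(h_i)$ is convex across every facet between two cells. It is then convex along generic lines, hence convex, and so it is the maximum of its affine pieces. A ball of radius $\delta$ meets at most $(k+1)^d$ open cells. Apply Theorem \ref{main} and use $\kappa(f,\Omega)=\kappa(F,\Omega)$. \done

For example, the standard triangulation of mesh $1/n$ is cut out by the hyperplanes $x_i\in\frac1n\Z$ and $x_i-x_j\in\frac1n\Z$. Here we may take $k=d^2$ and $\delta=1/(4n)$. For $n\ge2$, every linear finite element function on this mesh, with arbitrary real nodal values, is thus the maximum of $C_d\log^2n$ shallow nets.

\section{Transformations of Deep Nets with Arbitrary Skip Connections}

Consider a net with $T$ hidden units arranged in $m$ layers:
\begin{equation}\label{net}
z_k=u_k^Tx+\sum_{j<k}w_{kj}\sigma(z_j)+b_k,\qquad f(x)=c_0+a_0^Tx+\sum_{k=1}^Ta_k\sigma(z_k).
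\end{equation}
Here $w_{kj}=0$ unless unit $j$ lies in an earlier layer than unit $k$. Plain and residual nets are special cases. For an integer $W\ge2$, a number has \emph{precision $W$} if it is a multiple of $1/W$ with absolute value at most $W$.

\begin{thm}\label{deep}
Let $f$ be given by (\ref{net}).
\begin{enumerate}
\item[i)] For all weights and biases, $\kappa(f,\R^d)\le\min\{2^T,(T+1)^{dm}\}$.
\item[ii)] Fix hidden weights $u_k,w_{kj}$ of precision $W$, and let $0<\eta<1$. Let $b$ be uniformly distributed in an axis-parallel unit cube of $\R^T$. With probability at least $1-\eta$, for all output weights,
\[
\kappa(f,\Omega)\le C_d\bigl(m\log(TW)+\log(1/\eta)\bigr)^2 .
\]
\end{enumerate}
\end{thm}

The randomness in ii) selects only the net. For each net outside the exceptional set, the representation is exact at every input in $\Omega$.

\medskip
\pf The \emph{pattern} of an input is $s=(\mathbf 1_{z_k>0})_{k\in[T]}$. Once the pattern of the earlier layers is fixed, a layer consists of affine functions of $x$ and has at most $(T+1)^d$ patterns. So at most $\min\{2^T,(T+1)^{dm}\}$ patterns occur. Let $z_k^s$ and $f^s$ be the affine functions obtained by replacing every $\sigma(z_j)$ in (\ref{net}) by $s_jz_j$.

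i) The functions $e_k^s=\sigma(z_k^s)-s_kz_k^s$ are non-negative shallow nets, and
\[
|\sigma(z_k)-s_kz_k^s|\le|z_k-z_k^s|+e_k^s .
\]
By induction on $k$, we obtain $|f-f^s|\le\Lambda\sum_ke_k^s$ for some constant $\Lambda$. The shallow net $f^s-\Lambda\sum_ke_k^s$ is thus at most $f$, with equality at inputs of pattern $s$.

ii) Let $U$ have rows $u_k^T$. Then $z_k^s=c^T(Ux+b)$, where
\begin{equation}\label{back}
c_j=0\ \ (j>k),\qquad c_k=1,\qquad c_j=s_j\sum_{i>j}c_iw_{ij}\ \ (j<k).
\end{equation}
Let $\mathcal C$ be the set of all such vectors $c$. Call $c$ \emph{realized} if it comes from a pattern that occurs for the given $b$. Consider the hyperplanes $c^T(Ux+b)=0$ with $c$ realized and $U^Tc\ne0$. On an open cell of their arrangement, induction on $k$ shows that $z_k$ is affine and $s_k$ is constant. Hence $f$ is affine on each cell.

\emph{A subspace of dimension at most $d$ contains at most $2^d$ vectors of $\mathcal C$.} Let $J$ be the set of positions that occur as the last non-zero position of a vector in the subspace. Then $|J|\le d$. Let $c\ne c'$ be vectors of $\mathcal C$ in the subspace. The last position $j$ where they differ lies in $J$. If their common entries after $j$ all vanish, then $\{c_j,c_j'\}=\{0,1\}$. Otherwise (\ref{back}) gives $\{c_j,c_j'\}=\{0,\sum_{i>j}c_iw_{ij}\}$. In both cases exactly one of $c_j,c_j'$ is zero. So $c$ is determined by its zero pattern on $J$, which proves the claim.

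Call $b$ \emph{bad} if some ball of radius $\delta$ meets $d+1$ of the hyperplanes whose vectors $c^0,\dots,c^d$ are linearly independent. Below, $R$ stands for quantities of the form $(TW)^{C_dm}$.

The entries of $W^mc$ and $W^mU^Tc$ are integers of size at most $R$, as one sees by expanding them as sums over paths. By Cramer's rule, there are integers $\mu_i$, not all zero and of size at most $R$, with $\sum_i\mu_iU^Tc^i=0$. Fix one such choice for each tuple, and put $e=W^m\sum_i\mu_ic^i$. This is a non-zero integer vector. At the centre $x$ of the ball we have $|(c^i)^T(Ux+b)|\le R\delta$ for each $i$, and therefore
\begin{equation}\label{small}
|e^Tb|\le R\delta .
\end{equation}
Fix $j\in[T]$ and all biases other than $b_j$. Treating $b_j$ as one more input, we see that at most $T(T+1)^{(d+1)m}$ vectors are realized for some value of $b_j$. For each tuple of them with $e_j\ne0$, (\ref{small}) confines $b_j$ to an interval of length at most $2R\delta$. Summing over tuples and over $j$, the probability that $b$ is bad is at most $(TW)^{C_dm}\delta$.

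Choose $\delta$ to make this bound equal to $\eta$. If $b$ is not bad, the claim shows that every ball of radius $\delta$ meets at most $2^d$ of the hyperplanes. Corollary \ref{arr} completes the proof. \done

\section{Transformations of Convex Functions and Planar Nets}

Theorem \ref{main} pays for every place where many pieces meet. We now show that isolated points of this kind are almost free. This gives bounds with no genericity assumption.

\begin{thm}\label{convex}
\begin{enumerate}
\item[i)] Let $F$ be the maximum of $P$ affine functions on $\R^d$ with integer coefficients of absolute value at most $Q$, where $Q\ge2$. Then
\[
\kappa(F,\R^d)\le C_d\,P^{1-1/\lceil d/2\rceil}\log^4Q .
\]
\item[ii)] If $d=2$ and all weights and biases in (\ref{net}) have precision $W$, then $\kappa(f,\R^2)\le C(m\log(TW))^4$.
\end{enumerate}
\end{thm}

For a finite set $A$ of vectors, put $H_A(x)=\max_{a\in A}a^Tx$. We need two lemmas.

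\begin{lem}\label{chart}
Let $A\subset\R^D$ with $D\ge2$. Let $g$ be a shallow net on a facet of $[-1,1]^D$, with $g\le H_A$ there. Then $g$ extends to a homogeneous shallow net that is at most $H_A$ on $\R^D$. The hyperplanes of the extension are the linear spans of those of $g$, together with hyperplanes $x_i=\pm x_j$.
\end{lem}

\pf Suppose the facet is $x_D=1$. Multiply every constant term in $g$ by $x_D$. The result $\hat g$ is at most $H_A$ on the cone over the facet. The function $p=\sum_{i<D}\bigl(\sigma(x_i-x_D)+\sigma(-x_i-x_D)\bigr)$ vanishes on this cone, and bounds the distance to it from above. Since $\hat g-H_A$ is Lipschitz, $\hat g-\Lambda p$ works for large $\Lambda$. \done

\begin{lem}\label{vertex}
Let $d\ge2$, $Q\ge2$ and $A\subset\Z^{d+1}\cap[-Q,Q]^{d+1}$. Suppose that each affine subspace of dimension $d-1$ contains at most $\Delta$ points of $A$. Then $\kappa(H_A,\R^{d+1})\le C_d\Delta\log^4Q$.
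\end{lem}

\pf By Lemma \ref{chart}, it suffices to treat each facet of $[-1,1]^{d+1}$. By symmetry, we need only bound $\kappa(F,\Omega)$ for $F(x)=H_A(x,1)$. Fix $R=Q^{C_d}$ with a sufficiently large exponent. Let $V$ be the set of rational points of $[-2,2]^d$ whose coordinates have a common denominator at most $R$. Then $|V|\le R^{C_d}$, and distinct points of $V$ are at least $R^{-2}$ apart.

\emph{Step 1: high multiplicity occurs only near $V$.} Let $x\in\Omega$ and $\epsilon\le1/R$. Suppose that more than $\Delta$ pieces attain the maximum somewhere in $B(x,\epsilon)$. By the hypothesis, their differences include $d$ linearly independent affine functions $e_k^Tx+e_k'$. Each has a zero in the ball, so
\[
|e_k^Tx+e_k'|\le2\sqrt d\,Q\epsilon .
\]
If the $e_k$ were dependent, a combination of these functions with integer coefficients of size $Q^{O_d(1)}$ would be a non-zero integer constant. For large $R$ this contradicts the display. So the $e_k$ are independent. By Cramer's rule, the common zero of the $d$ functions lies in $V$, within $R\epsilon$ of $x$. Thus
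\begin{equation}\label{away}
\text{$F$ has multiplicity at most $\Delta$ on $B(x,\epsilon)$ whenever $\dist(x,V)>R\epsilon$.}
\end{equation}

\emph{Step 2: local representations.} For $v\in V$, let $F_v$ be the maximum of the linear parts of the pieces active at $v$. The other pieces are at least $1/R$ below $F$ at $v$. Hence $F(x)=F(v)+F_v(x-v)$ on $B(v,R^{-2})$.

Moreover, $F_v$ has multiplicity at most $\Delta$ on $B(z,1/R)$ whenever $|z|\ge1$. Otherwise we would again find $d$ independent differences. They all vanish at $v$, so their linear parts $e_k$ are independent. The inequalities $|e_k^Tz|\le2\sqrt d\,Q/R$ would then force $|z|<1$.

For every orthogonal map $O$, the function $F_v\circ O$ has the same property. Apply Theorem \ref{main} to it in dimension $d-1$ on each facet of $\Omega$, extend by Lemma \ref{chart}, and rotate back. This gives
\[
F_v=\max_{j\in[K]}h_{v,j},\qquad K\le C_d\Delta\log^2Q,
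\]
with homogeneous shallow nets $h_{v,j}$. By Theorem \ref{main} ii), their hyperplanes can be taken arbitrarily close to members of $O\mathcal P$. Here $\mathcal P$ is a set of at most $\exp(C_d\log^2Q)$ linear hyperplanes, independent of $v$ and $O$.

We use the following elementary fact. A uniformly random hyperplane through $x$ passes within $\theta|x-y|$ of a point $y\ne x$ with probability at most $C_d\theta$. By a union bound, some $O$ puts every member of $O\mathcal P$ at distance at least $2\rho$ from every non-zero difference of points of $V$, where $\rho=\exp(-C_d\log^2Q)\le R^{-2}$. We may therefore assume that $h_{v',j}(x-v')$ is affine on $B(v,\rho)$ whenever $v'\ne v$. Put $h_j(x)=\sum_{v\in V}h_{v,j}(x-v)$. On $B(v,\rho)$ we then have
\begin{equation}\label{local}
F(x)-h_j(x)=\ell_{v,j}(x)+(F_v-h_{v,j})(x-v)\ge\ell_{v,j}(x)
\end{equation}
for an affine function $\ell_{v,j}$.

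\emph{Step 3: gluing.} Let $\theta=c_d/|V|$ with $c_d$ small. By the same fact, for every $x$ and $r>0$ there is a hyperplane through $x$ at distance at least $3\theta r$ from all $v\in V$ with $|v-x|\ge r$. Let $S(x,r)$ be the slab of half-width $\theta r$ around it.

Fix $j$. Take the slabs $S(v,\rho)$ for $v\in V$, with labels $\ell_{v,j}$. Cover the compact set $\{x\in\Omega:\dist(x,V)\ge\theta\rho\}$ by finitely many slabs $S(x,\theta\rho)$ with $x$ in that set. Give these the constant label $\min_\Omega(F-h_j)$. Let $g_j$ be the net of Lemma \ref{slabnet}, with separation $\theta^2\rho$.

Since $B(v,\theta\rho)\subset S(v,\rho)$, (\ref{local}) and the constant labels give $g_j\le F-h_j$ throughout $\Omega$. All slabs other than $S(v,\rho)$ are at distance at least $2\theta^2\rho$ from $v$. So $g_j=\ell_{v,j}$ on $B(v,\theta^2\rho)\cap\Omega$. By (\ref{local}), the maximum of the $K$ shallow nets $g_j+h_j$ equals $F$ on all these sets.

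For the remaining points of $\Omega$, apply Theorem \ref{main} with $\delta=\theta^2\rho/R$. Its hypothesis holds by (\ref{away}). Since $\log(1/\delta)\le C_d\log^2Q$, this adds at most $C_d\Delta\log^4Q$ branches. \done

\noindent{\bf Proof of Theorem \ref{convex}}: i) We prove the bound for $H_A$ on $\R^{d+1}$, where $|A|\le P$, and then set the last coordinate to $1$. For $d=2$, discard the points of $A$ that are not vertices of its convex hull. A line contains at most two of the others, so Lemma \ref{vertex} applies with $\Delta=2$. The case $d=1$ follows by adding an unused coordinate.

For $d\ge3$ we use induction. Put $r=\lceil d/2\rceil$ and $\Delta=P^{1-1/r}$. While some affine subspace of dimension $d-1$ contains more than $\Delta$ remaining points, remove these points as a group $A_i$. Lemma \ref{vertex} handles the points left at the end.

For each group, some projection $\pi$ onto $d-1$ coordinates is injective on its affine hull. Write $a=a_*+N\pi(a)$ there, with $N$ linear. Then
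\[
H_{A_i}(x)=a_*^Tx+H_{\pi(A_i)}(N^Tx).
\]
The projected points are still integer vectors bounded by $Q$. By the case $d-2$, this function needs at most $C_d|A_i|^{1-1/(r-1)}\log^4Q$ branches. Finally,
\[
\sum_i|A_i|^{1-1/(r-1)}\le P\Delta^{-1/(r-1)}=P^{1-1/r}.
\]
Taking the maximum of all these branches proves i).

ii) The function $W^{m+1}f$ has at most $(T+1)^{2m}$ distinct affine pieces $\ell_i$, with integer coefficients of size at most $(TW)^{Cm}$. Across an edge where it passes from $\ell_i$ to $\ell_j$, it equals $\max(\ell_i,\ell_j)$ or $\min(\ell_i,\ell_j)$. Since $\min(\ell_i,\ell_j)+\sigma(\ell_i-\ell_j)$ is affine, the function
\[
F=W^{m+1}f+\sum_{i<j}\sigma(\ell_i-\ell_j)
\]
is convex across every edge, and hence convex. Its pieces have integer coefficients of size at most $(TW)^{Cm}$, and $\kappa(F,\R^2)=\kappa(f,\R^2)$. Apply i) with $d=2$. \done

\section{Comparisons of Typical and Worst-Case Nets}

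We now show that the exceptional biases in Theorem \ref{deep} exist, that its constant must be at least exponential in $d$, and that the exponent in Theorem \ref{convex} is sharp. The widths and weights of the branches are unrestricted.

\begin{thm}\label{lower}
\begin{enumerate}
\item[i)] For every $k\ge1$ there is a plain net $f$ with three inputs, $3k$ hidden layers of width six, and weights and biases in $\{0,\pm1,\pm2\}$, such that $\kappa(f,\Omega)\ge\frac23\cdot2^k$.
\item[ii)] For $d=2k$ and every $b\in(-1,1)^d$, the net $f=\sum_{i=1}^k\sigma\bigl(x_{2i}+\sigma(x_{2i-1}+b_{2i-1})+b_{2i}\bigr)$ has $\kappa(f,\Omega)\ge(4/3)^k$.
\item[iii)] For $d\ge3$ and $P\ge2$, some maximum $F$ of at most $P$ affine functions, with integer coefficients of size at most $P^C$, has $\kappa(F,\R^d)\ge c_dP^{1-1/\lceil d/2\rceil}$.
\end{enumerate}
\end{thm}

\pf We begin with an observation used in all three parts. Split the coordinates into $r$ blocks, of which the first may be empty. Choose a finite set $X_j$ in the $j$-th block, and consider the points
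\[
x_\epsilon(\xi)=(\xi_1,\epsilon\xi_2,\dots,\epsilon^{r-1}\xi_r),\qquad\xi\in X_1\times\dots\times X_r .
\]
Call a function of $\xi$ \emph{additive} if it has the form $\sum_jG_j(\xi_j)$.

Fix finitely many shallow nets. At $x_\epsilon(\xi)$, the input of a unit is $(b+w_1^T\xi_1)+\epsilon w_2^T\xi_2+\cdots$. After an arbitrarily small perturbation of the sets $X_j$, the first term that is not identically zero is non-zero for every $\xi$. For small $\epsilon$, the sign of the input then depends on only one block of $\xi$. So the gradient of each net is additive. If $f=\max_{j\in[K]}g_j$, then at an interior point where all these functions are differentiable, $\nabla f$ equals the gradient of a branch attaining the maximum. Hence the product of the $X_j$ is covered by $K$ sets, on each of which $\nabla f$ agrees with an additive function.

i) Call the inputs $t,y,z$. Define
\[
\tau_0=t,\quad\tau_{i+1}=2|\tau_i|-1,\qquad\zeta_0=z,\quad\zeta_{i+1}=2|\zeta_i|-y,
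\]
and $A_0=0$, $A_{i+1}=2A_i+\sigma(\tau_i+\zeta_k)$. Put $f=A_{2k}$. For $1\le j\le k$, layer $j$ consists of $\sigma(\pm t),\sigma(\pm y),\sigma(\pm\zeta_{j-1})$. For $0\le i<2k$, layer $k+1+i$ consists of $\sigma(\pm\tau_i),\sigma(\pm\zeta_k),\sigma(\tau_i+\zeta_k),\sigma(A_i)$. This is a plain net of the stated form.

Let $n=2^k$. The map $t\mapsto2|t|-1$ sends each open half of $(-1,1)$ onto $(-1,1)$. So each of the $n^2$ sign patterns of $\tau_0,\dots,\tau_{2k-1}$ occurs on an open interval. Likewise, each of the $n$ sign patterns of $\zeta_0,\dots,\zeta_{k-1}$ occurs on an open sector of the cone $|z|<y$. On each sector, $\zeta_k$ is a non-zero linear function that vanishes on a ray inside that sector. Its gradients $q_1,\dots,q_n$ are therefore distinct.

Use the blocks $t$ and $(y,z)$, with one point from each interval and each sector. For small $\epsilon$, the gradient of $f$ in $(y,z)$ is $\alpha q_j$, where
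\[
\alpha=\sum_{i<2k}2^{2k-1-i}\mathbf 1_{\tau_i>0}
\]
runs through $0,\dots,n^2-1$. Consider a set of pairs $(\alpha,j)$ on which this gradient agrees with an additive function. It contains no rectangle $\{\alpha,\alpha'\}\times\{j,j'\}$, because $(\alpha-\alpha')(q_j-q_{j'})\ne0$. If its rows have sizes $p_\alpha$, then
\[
\sum_\alpha(p_\alpha-1)\le\sum_\alpha\binom{p_\alpha}2\le\binom n2 .
\]
So it has at most $3n^2/2$ of the $n^3$ pairs, and $K\ge2n/3$.

ii) Translate the interior point $-b$ to the origin. Take an empty first block, followed by one block for each coordinate in order, with one positive and one negative value in each. Let $p_j=\mathbf 1_{x_j>0}$. For small $\epsilon$,
\[
\partial f/\partial x_{2i}=p_{2i-1}+p_{2i}-p_{2i-1}p_{2i}.
\]
Let $Y\subset\{0,1\}^d$ be a set on which the gradient agrees with an additive function. On $Y$, each product $p_{2i-1}p_{2i}$ equals a polynomial of degree at most one. By repeatedly lowering degrees, every function on $Y$ is a combination of the $3^k$ multilinear monomials that contain none of these products. Hence $|Y|\le3^k$ and $K\ge(4/3)^k$.

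iii) Let $r=\lceil d/2\rceil$. Ignoring one coordinate if necessary, assume $d=2r-1$. Put $n=\lfloor P^{1/r}\rfloor$, $s=rn$ and $M=n^{2r}+1$. Additive functions on $[n]^r$ form a space of dimension at most $s$. Choose $\omega:[n]^r\to\{0,\dots,M-1\}$ uniformly at random. On a fixed set of $2s$ indices, it agrees with an additive function with probability at most $M^{-s}$. There are at most $n^{2rs}<M^s$ such sets. So we can fix an $\omega$ that agrees with each additive function at fewer than $2s$ indices.

Use the blocks $z_1,(z_2,y_2),\dots,(z_r,y_r)$, set $y_1=1$, and define
\[
F=\max_{j\in[n]^r}\Bigl[M\sum_{i=1}^r(2j_iz_i-j_i^2y_i)+\omega(j)y_r\Bigr].
\]
For $j\in[n]^r$, take $\xi_1$ near $j_1$ and $\xi_i$ near $(j_i,1)$ for $i\ge2$. We have $2j_i'j_i-j_i'^2=j_i^2-(j_i'-j_i)^2$ and $0\le\omega<M$. Hence, for small $\epsilon$, the index $j$ is the unique maximizer at $x_\epsilon(\xi)$. At that point $\partial F/\partial y_r=\omega(j)-Mj_r^2$. Each branch thus covers fewer than $2rn$ indices, and $K\ge n^{r-1}/(2r)$. \done

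For comparison, fix the input dimension, the precision and a width of at least six, and let the depth $m$ grow. On the cube, the number of branches is
\[
\begin{array}{ll}
O(m^4\log^4m)&\text{for every net with $d=2$},\\
O(m^2\log^2m)&\text{for all weights and $99\%$ of biases, in any dimension},\\
2^{\Theta(m)}&\text{in the worst case, for $d\ge3$}.
\end{array}
\]
Three conclusions follow. 1) An exponential number of linear regions does not by itself force many branches. 2) Exponentially many branches are needed only when many crease hyperplanes nearly meet, which a small random change of the biases prevents. 3) Skip connections change none of the three lines. The upper bounds allow all of them, while the exponential lower bound uses none.

\section{Conclusion}

We have given exact transformations of deep rectifier nets into maxima of polynomially many shallow nets, identified input dimension three as the first in which exceptions occur, and determined the worst-case exponent for convex functions. Two questions remain open. We have no lower bound that grows with the depth for planar nets or for typical biases, so a number of branches depending only on $d$ has not been excluded in those cases. We also do not know whether the dependence on precision can be removed.

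\end{document}
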